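\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\SAT}{\mathsf{SAT}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\wn}[1]{\Vert #1\Vert_{\mathcal W}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\title{Bend and Tear: No PTAS for Fair $k$-Median and $k$-sparse\\ $1$-Wasserstein Barycenter in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
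\maketitle

\begin{abstract}
In Euclidean space of fixed dimension, $k$-median has a polynomial-time approximation scheme (PTAS). \emph{Fair $k$-median}, in which every cluster must contain each group in a prescribed proportion, has a quasi-polynomial-time scheme when the number of groups is fixed. We show that this running time cannot be made polynomial: unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, there are a fixed dimension and a fixed number of groups for which no PTAS exists. Five groups in $\R^6$ suffice unless 3SAT with $t$ clauses can be solved in time $2^{t^{2/3+o(1)}}$. The lower bound holds for disjoint groups of equal size, even if assignments may be fractional and fairness may be violated by an additive $n^{0.99}$. It also holds for the \emph{$k$-sparse $1$-Wasserstein Barycenter} problem. The proof encodes a formula in the question of whether a point set contains a large Lipschitz graph, and uses the Calder\'on--Zygmund inequality to extract such a graph from any cheap fair clustering. We also give an approximation scheme with no violation that runs in time $\exp(O((\log n)^{d-1}))$, which is a PTAS in the plane. Hence, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, the best exponent of $\log n$ in such a running time is $\Theta(d)$.
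\end{abstract}

\section{Introduction}
\label{sec-intro}
Low dimension makes clustering much easier. In $\R^d$ with $d$ fixed, both $k$-median and $k$-means have a PTAS, even when $k$ is part of the input \citep{arr98,ckm19,frs19}. It is natural to ask whether this remains true when the clusters are required to be fair.

We study this question for \textbf{$(\alpha,\beta)$-fair clustering} \citep{chierichetti17,bera19}. The points belong to $m$ groups, and the share of each group in each cluster must lie between given bounds. For the $k$-means objective in fixed dimension, \citet{song24} obtained the ratio $5+\epsilon$ with a small additive violation of fairness. \citet{cheng26} improved it to $3+\epsilon$, and proved that $3$ is optimal when the groups may overlap and their number is part of the input. For the $k$-median objective, the methods of \citet{bera19} and \citet[Appendix E]{song24} give $3+\epsilon$, again with violation. In applications $m$ is usually a small constant. In that case fair $k$-median has an $O(\log k)$-approximation with no violation \citep{dai22,wu22}. Moreover, \citet{wu22} gave a quasi-polynomial-time approximation scheme (QPTAS), with running time $\exp((\log n)^{O(d)})$ for fixed $\epsilon$. Whether it can be improved to a PTAS was left open.

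A closely related problem is the \textbf{$k$-sparse Wasserstein Barycenter (WB)}, which summarizes $m$ distributions by one distribution on $k$ points. It is a fractional fair clustering problem \citep{yang24,song24}. Without the bound $k$, barycenters in fixed dimension can be computed in polynomial time \citep{ab21}. With it, exact optimization is NP-hard \citep{bp21}, but this does not exclude a PTAS.

\textbf{Why is a lower bound hard to prove?}
Because a QPTAS exists, a $(1+\epsilon)$-approximation for fair $k$-median cannot be NP-hard unless NP has quasi-polynomial algorithms. The usual geometric reductions draw a formula in a grid of side $B$. A wire of length $B$ can be cut at unit cost, so the gap is only about $1/B$. Such reductions bound the dependence of a PTAS on $\epsilon$, but they do not rule one out. Using many copies of the formula does not help by itself, because the costs add up as fast as the penalties do. We need copies that \emph{share} their cost while their penalties accumulate.

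\textbf{Our key ideas and main results.}
We arrange for a cheap solution to look like a $q$-dimensional sheet in $\R^{q+2}$. The sheet must pass through given sites, and the sites make it \emph{bend} slightly, with slope $\theta$, at each of $J$ scales. The bends at each scale spell out an assignment to the formula. Bends at different scales are orthogonal, so the total slope is only about $\theta\sqrt J$. If the formula is unsatisfiable, then the sheet must \emph{tear}, and it loses a fraction of order $\theta/B$ of its area at every scale. For $J$ slightly above $B^2$ we can have both $J\theta^2\to0$ and $J\theta/B\to\infty$. This gives a constant gap with $\log n\approx B^2$, while a grid of side $B$ holds a formula of size about $B^{q-1}$.

Fairness is what holds the sheet together. It forces $q$ of the groups to flow across the instance in $q$ independent directions. The bound $k$ forces many clusters to be closed, and a closing is free only where all these flows meet. We prove that the closed sites of any cheap solution contain a large Lipschitz graph. An argument that works one scale at a time would lose a factor $\log n$ here, which would destroy the gap. We avoid this loss with a weak-type inequality for singular integrals.

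The outcome is that neither fair $k$-median nor $k$-sparse WB for the $1$-Wasserstein distance has a PTAS in all fixed dimensions, even for fixed $m$, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$ (Corollary~\ref{cor-main} and Theorem~\ref{the-wb}). In the plane, on the other hand, fair $k$-median has a PTAS with no violation for arbitrary $\alpha$ and $\beta$ (Theorem~\ref{the-upper}). Table~\ref{tab} summarizes the results. All of them concern sums of distances, not of squared distances.

\begin{table}[h]
\centering
\caption{Fair $k$-median in $\R^d$ for fixed $d$, $m$ and $\epsilon$. The last row is a lower bound for $d\ge6$ and $m=d-1$. It assumes $\SAT(\tau)$ for all $\tau<1$ (Definition~\ref{def-sat}).}
\label{tab}
\begin{tabular}{cccc}
\toprule
\textbf{Result} & \textbf{Ratio} & \textbf{Time} & \textbf{Violation}\\
\midrule
\citet{bera19,song24} & $3+\epsilon$ & polynomial & $O(1)$\\
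\citet{dai22,wu22} & $O(\log k)$ & polynomial & none\\
\citet{wu22} & $1+\epsilon$ & $\exp((\log n)^{O(d)})$ & none\\
Theorem~\ref{the-upper} & $1+\epsilon$ & $\exp(O((\log n)^{d-1}))$ & none\\
Corollary~\ref{cor-main}, Theorem~\ref{the-wb} & no $1+\epsilon_d$ & $\exp((\log n)^c)$, $c<\frac{d-3}2$ & even $n^{0.99}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Other related works.}
Quasi-polynomial lower bounds for approximation are known for free games \citep{aim14} and Nash equilibria \citep{rubinstein16}, by a different technique. Constraint problems on grids are a standard source of geometric lower bounds \citep{ms14,cko26}, and Lemma~\ref{lem-grid} is a routine version of this idea. That bends at different scales add in squares is familiar from \citet{jones90}. Our rigidity lemma is a discrete, quantitative relative of the work of \citet{dr16} and \citet{bw25} on measures that carry curves in independent directions. The use of weak-type bounds for this purpose comes from \citet{dr16}, and the last step of our proof is the classical Lipschitz truncation by maximal functions. The upper bound uses the shifted quadtree of \citet{arr98}. It is a fair counterpart of the planar PTAS of \citet{cohen20} for capacitated $k$-median.

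\section{Preliminaries}
\label{sec-pre}
\textbf{Notations.} We write $\nm{\cdot}$ for the Euclidean norm, $[B]=\{1,\dots,B\}$, $e_i$ for the $i$-th coordinate vector, and $\delta_x$ for the unit mass at $x$. The input is a multiset $P\subset\R^d$ of $n$ points, covered by $m$ groups $P^{(i)}$. Hidden constants may depend on $d$ and $m$.

For a set $S\subset\R^d$ of centers, an \emph{assignment matrix} is a function $\phi_S:P\times S\to[0,1]$ with $\sum_s\phi_S(p,s)=1$ for all $p$. It is \emph{integral} if its entries are $0$ or $1$, and we call a general one \emph{fractional}. Put $w(s)=\sum_{p\in P}\phi_S(p,s)$ and $w^{(i)}(s)=\sum_{p\in P^{(i)}}\phi_S(p,s)$.

\begin{problem}[$(\alpha,\beta)$-fair $k$-median]
Given $P$, $k$ and vectors $\alpha,\beta\in[0,1]^m$, find a set $S\subset\R^d$ with $|S|\le k$ and an assignment matrix with $\beta_iw(s)\le w^{(i)}(s)\le\alpha_iw(s)$ for all $s$ and $i$, minimizing the cost $\sum_{p,s}\phi_S(p,s)\nm{p-s}$. The instance is \textbf{strictly fair} if the groups are disjoint and of equal size, and $\alpha_i=\beta_i=1/m$.
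\end{problem}

We write $OPT$ for the optimal integral cost. A solution has \emph{violation} $\lambda$ if every fairness inequality holds up to an additive $\lambda$.

\begin{definition}[Transport norm]
For a finitely supported signed measure $\mu$ of total mass zero, $\wn{\mu}$ is the minimum of $\sum_e\lambda_e\nm{b_e-a_e}$ over all finite representations $\mu=\sum_e\lambda_e(\delta_{b_e}-\delta_{a_e})$ with $\lambda_e\ge0$.
\end{definition}

This is a norm. For two distributions, $\wn{\mu-\nu}$ is their $1$-Wasserstein distance, that is, the least cost of a transport plan between them.

\begin{problem}[$k$-sparse WB]
Given finitely supported distributions $\mu_1,\dots,\mu_m$ on $\R^d$, find a distribution $\nu$ on at most $k$ points that minimizes $\sum_i\wn{\mu_i-\nu}$.
\end{problem}

\begin{definition}
\label{def-sat}
For $0<\tau<1$, the hypothesis $\SAT(\tau)$ says that no deterministic algorithm decides every 3SAT formula $F$ in time $2^{O(|F|^\tau)}$, where $|F|$ is the number of clauses.
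\end{definition}

The statement $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ means that $\SAT(\tau)$ holds for some $\tau>0$. The Exponential Time Hypothesis implies $\SAT(\tau)$ for every $\tau<1$ \citep{ipz01}. We do not assume that hypothesis, whose status has recently been questioned (see \citealp[Section 8]{bartlmae26}).

A \emph{grid system} consists of the grid graph on $[B]^q$, an alphabet $\Sigma=\{1,\dots,|\Sigma|\}$, and a set of allowed label pairs for each edge. Appendix~\ref{app-grid} derives the following lemma from the PCP theorem.

\begin{lemma}
\label{lem-grid}
Fix $q\ge2$. There are a constant $\gamma>0$, an alphabet $\Sigma$, and a polynomial-time algorithm that turns a 3SAT formula $F$ into a grid system with $|F|\le B^{q-1}\le|F|\polylog|F|$. If $F$ is satisfiable, some labeling satisfies all edges. Otherwise, every labeling violates at least $\gamma B^{q-1}$ edges.
\end{lemma}

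We also need a local form of the Calder\'on--Zygmund inequality, proved in Appendix~\ref{app-cz}. Here $\Ball(y,r)$ is an open ball, and $|E|$ is the total variation measure of $E$.

\begin{proposition}
\label{pro-cz}
For $q\ge3$ there is a constant $C_0$ with the following property. Let $\rho\in L^1(\R^q)$ satisfy $\partial_i\rho=\dv E_i+g_i$ as distributions for $i\in[q]$, where $E_i$ are finite vector measures and $g_i$ are finite signed measures. Then for every ball $\Ball(y,r)$ there is a number $c$ such that
\[
\vol\{x\in\Ball(y,r):|\rho(x)-c|>1/3\}\le C_0\sum_{i=1}^q\big(|E_i|+r|g_i|\big)\big(\Ball(y,2r)\big).
\]
\end{proposition}

\section{Our ``Bend and Tear'' Reduction}
\label{sec-main}
Our main result is the following unconditional reduction.

\begin{theorem}
\label{the-main}
For every $d\ge6$ there are a constant $\epsilon_d>0$ and a deterministic algorithm with the following behavior. Given a 3SAT formula $F$, it runs in time $\exp(|F|^{2/(d-3)}\polylog|F|)$. It outputs a strictly fair $k$-median instance in $\R^d$ with $m=d-1$ groups, and a number $Z>0$.
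\begin{enumerate}
\item If $F$ is satisfiable, some integral solution with centers in $P$ costs at most $Z$.
\item If $F$ is unsatisfiable, every fractional solution with centers anywhere in $\R^d$ costs at least $(1+2\epsilon_d)Z$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor-main}
Assume $\SAT(\tau)$, and let $1\le c<\tau(d-3)/2$. Then strictly fair $k$-median in $\R^d$ with $d-1$ groups has no $(1+\epsilon_d)$-approximation in time $\exp(O((\log n)^c))$, even if the output may be fractional. In particular:
\begin{enumerate}
\item unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, there are constants $d$ and $m$ for which there is no PTAS;
\item if $\SAT(\tau)$ holds for some $\tau>2/3$, there is no PTAS for five groups in $\R^6$.
\end{enumerate}
\end{corollary}
\begin{proof}
Such an algorithm separates the two cases of Theorem~\ref{the-main}. Since $\log n\le|F|^{2/(d-3)}\polylog|F|$ and $2c/(d-3)<\tau$, it decides $F$ in total time $2^{O(|F|^\tau)}$.
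\end{proof}

Throughout this section $q=d-2$ and $m=q+1$. We write points of $\R^d$ as $(x,h)$, with \emph{column} $x\in\R^q$ and \emph{height} $h\in\R^2$. Vectors of $\R^q$ are regarded as vectors of height zero. A set is \emph{$\Lambda$-Lipschitz} if $\nm{h-h'}\le\Lambda\nm{x-x'}$ for any two of its points. Algorithm~\ref{alg} outlines the reduction.

\begin{algorithm}[h]
\caption{\sc Bend and Tear}
\label{alg}
\KwIn{A 3SAT formula $F$}
Compute the grid system on $[B]^q$ given by Lemma~\ref{lem-grid}.

Encode its labels as small bends, and repeat the bends at $J$ scales to obtain a set $A\subset\R^d$ of sites (Section~\ref{sec-sites}).

Place a light and a heavy cluster at each site, add sources and sinks along the boundary, and choose $k$ so that many light clusters must be closed (Section~\ref{sec-instance}).

\Return{$P$, $k$ and $Z$}
\end{algorithm}

Formulas of bounded size can be decided directly, so we assume that $B$ is large. All $o(1)$ terms refer to $B\to\infty$. With $\kappa=\lceil\log B\rceil$, set
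\[
\theta=\frac1{B\kappa^2},\qquad J=B^2\kappa^3,\qquad\eta=B^{-3},\qquad R=B^5,\qquad M=(B+1)R,\qquad N=M^J,
\]
and let $\Omega=\{0,\dots,N-1\}^q$. These choices give
\begin{equation}
\label{eq-par}
J\theta^2\to0,\qquad J\eta\to0,\qquad J\theta/B\to\infty,\qquad\theta\eta R\to\infty,\qquad\log N=O(B^2\log^4B).
\end{equation}

\subsection{Constructing the Sites}
\label{sec-sites}
\textbf{One scale.} For a grid vertex $z\in[B]^q$, define the tent function $\psi_z(y)=\max\{0,1-\nm{y-z}_1\}$. Divide $[0,B+1]^q$ into $M^q$ closed \emph{cells} of side $1/R$. A cell is \emph{regular} if, at each of its points $y$, all sums $\pm y_1\pm\dots\pm y_q$ are at distance at least $\eta$ from $\Z$. On any other cell, one of these sums stays within $\eta+q/R\le2\eta$ of $\Z$. So only an $O(\eta)$ fraction of the cells is irregular.

On a cell, $1-\nm{y-z}_1$ equals one of these sums plus an integer. Hence on a regular cell, $\psi_z$ is affine, and it is either identically zero or at least $\eta$. In the latter case we call $z$ \emph{active}. Two active vertices are at $\ell_1$-distance less than $2$, so they are adjacent. Thus a regular cell has at most one even and one odd active vertex, where the parity of $z$ is that of $\sum_iz_i$.

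A \emph{local labeling} $a$ of a regular cell gives labels in $\Sigma$ to its active vertices. If there are two of them, it must satisfy the edge between them. It defines an affine function from the cell to $\R^2$,
\begin{equation}
\label{eq-f}
f_a(y)=\theta\Big(\sum_{z\text{ even}}a_z\psi_z(y),\ \sum_{z\text{ odd}}a_z\psi_z(y)\Big).
\end{equation}
The values and the Lipschitz constant of $f_a$ are $O(\theta)$. Distinct local labelings $a,a'$ of a cell satisfy $\nm{f_a(y)-f_{a'}(y)}\ge\theta\eta$ everywhere on the cell.

\textbf{All scales.} We build a tree of \emph{patches}. A patch of level $j$ is a pair $(Q,\ell)$, where $Q$ is a cube of side $M^j$ and $\ell:Q\to\R^2$ is affine and $1$-Lipschitz. The root is $([0,N]^q,0)$, of level $J$. Let $(Q,\ell)$ have level $j+1$, and write $Q=x_Q+L_j[0,B+1]^q$ with $L_j=RM^j$. For every regular cell $\xi$ and every local labeling $a$ of $\xi$, the pair
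\[
\Big(x_Q+L_j\xi,\ \ x\mapsto\ell(x)+L_jf_a\big((x-x_Q)/L_j\big)\Big)
\]
is a child of $(Q,\ell)$, provided that its function is $1$-Lipschitz. A patch $(x+[0,1]^q,\ell)$ of level $0$ gives the \emph{site} $(x,\ell(x))$. We say that this site lies \emph{below} that patch and all its ancestors. Let $A\subset\Omega\times\R^2$ be the set of sites. Then $|A|\le N^q|\Sigma|^{2J}=N^{O(1)}$, and $A$ can be computed in time $N^{O(1)}$.

In the next lemmas, $\Lambda\ge1$ is any fixed constant.

\begin{lemma}
\label{lem-sep}
(a) If a site $(x,h)$ lies below a patch $(Q,\ell)$ of level $j$, then $\nm{h-\ell(x)}\le M^j$.

(b) If sites $(x,h)$ and $(x',h')$ lie below distinct patches with the same cube, then $\nm{h-h'}\ge\Lambda\nm{x-x'}+2$.
\end{lemma}
\begin{proof}
Passing from level $i+1$ to level $i$ changes the function by $O(\theta)L_i\le O(\theta)M^{i+1}$. Summing over $i<j$ gives (a). For (b), replace the two patches by their parents until they are siblings $(Q,\ell)$ and $(Q,\ell')$, say of level $j$. They come from distinct local labelings of one cell. By (a) and \eqref{eq-par},
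\[
\nm{h-h'}\ge\nm{\ell(x)-\ell'(x)}-\nm{\ell'(x)-\ell'(x')}-2M^j\ge(\theta\eta R-\sqrt q-2)M^j\ge(\Lambda\sqrt q+2)M^j.
\]
This suffices because $\nm{x-x'}\le\sqrt qM^j$.
\end{proof}

\begin{lemma}[Bending]
\label{lem-bend}
If $F$ is satisfiable, there is a function $H:[0,N]^q\to\R^2$ that vanishes on the boundary, such that $(x,H(x))\in A$ for $(1-o(1))N^q$ columns $x\in\Omega$, and
\[
\sum_{x\in\Omega}\sum_{i=1}^q\nm{H(x+e_i)-H(x)}=o(N^q).
\]
\end{lemma}
\begin{proof}
Define $f$ on $[0,B+1]^q$ by \eqref{eq-f}, using a labeling that satisfies all edges. It is $O(\theta)$-Lipschitz and vanishes on the boundary. Extend it with period $B+1$ in each coordinate, and put
\[
H(x)=\sum_{j=0}^{J-1}L_jf(x/L_j).
\]
The $j$-th term has period $M^{j+1}$, so $H$ vanishes on the boundary of $[0,N]^q$.

Let $D(\xi)$ be the derivative matrix of $f$ on $\xi$ if the cell $\xi$ is regular, and zero otherwise. Its Frobenius norm is $O(\theta)$. The reflection $y\mapsto2z-y$ permutes the regular cells of $z+[-1,1]^q$ and reverses the gradient of $\psi_z$. Therefore $\sum_\xi D(\xi)=0$.

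Choose $x\in\Omega$ uniformly. After division by $L_j$ and reduction modulo $B+1$, the cube $x+[0,1]^q$ lies in a cell $\xi_j$. This cell is given by the $j$-th base-$M$ digits of $x$, so $\xi_0,\dots,\xi_{J-1}$ are independent and uniform. With probability $1-O(J\eta)$ they are all regular. By Kolmogorov's maximal inequality, with probability $1-O(J\theta^2)$ all sums $\sum_{i\ge j}D(\xi_i)$ have norm at most $1$. When both events occur, the partial sums $\sum_{i\ge j}L_if(\cdot/L_i)$ define a path of patches from the root to level $0$. Hence $(x,H(x))\in A$.

For every $x$, the Lipschitz constant of $H$ on $x+[0,1]^q$ is at most $\nm{\sum_jD(\xi_j)}$ plus $O(\theta)$ times the number of irregular $\xi_j$. The expectation of this bound is $O(\theta\sqrt J+\theta J\eta)=o(1)$.
\end{proof}

\begin{lemma}[Tearing]
\label{lem-tear}
If $F$ is unsatisfiable, every $\Lambda$-Lipschitz subset $G\subseteq A$ has size $o(N^q)$.
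\end{lemma}
\begin{proof}
Call a patch \emph{occupied} if a site of $G$ lies below it. Fix an occupied patch $(Q,\ell)$ of level $j+1$. By Lemma~\ref{lem-sep}(b), each cell $\xi$ gives at most one occupied child. If it gives one, we call $\xi$ occupied and denote the local labeling of that child by $a^\xi$. Otherwise $\xi$ is \emph{empty}. We bound the number $e$ of empty cells from below.

\emph{Nearby cells agree.} Let $c_1=1/(20(\Lambda+1))$. Suppose that $\xi,\xi'$ are occupied, that $\diam(\xi\cup\xi')\le c_1\theta$, and that $\psi_z\ge1/8$ on both. We claim that $a^\xi_z=a^{\xi'}_z$. Take sites of $G$ below the two children, in columns $x_Q+L_jy$ and $x_Q+L_jy'$ with $y\in\xi$ and $y'\in\xi'$. Since $G$ is $\Lambda$-Lipschitz and $\ell$ is $1$-Lipschitz, Lemma~\ref{lem-sep}(a) gives
\[
\nm{f_{a^\xi}(y)-f_{a^{\xi'}}(y')}\le(\Lambda+1)\nm{y-y'}+2/R<\theta/10.
\]
If the labels differed, the coordinate corresponding to the parity of $z$ would contribute
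\[
\theta\,|a^\xi_z\psi_z(y)-a^{\xi'}_z\psi_z(y')|\ge\theta\big(1/8-|\Sigma|\sqrt q\,\nm{y-y'}\big)\ge\theta/10.
\]
This proves the claim.

\emph{Violated edges need gaps.} An \emph{offset} is a vector $\omega\in(R^{-1}\Z)^q\cap[0,\frac1{16q}]^q$. There are at least $(R/(16q))^q$ offsets. The \emph{row} of an offset $\omega$ and an edge $\{z,z+e_i\}$ is the sequence of cells $\xi_0,\dots,\xi_R$, where $\xi_t$ has lowest corner $z+\omega+(t/R)e_i$. We have $\psi_z\ge1/8$ on $\xi_t$ for $t\le3R/4$, and $\psi_{z+e_i}\ge1/8$ on $\xi_t$ for $t\ge R/4$. Call the row \emph{intact} if $\xi_0$ and $\xi_R$ are occupied and fewer than $c_1\theta R/2$ of its cells are empty.

For each offset $\omega$, define a labeling of the whole grid. The vertex $z$ gets its label from the cell with lowest corner $z+\omega$ if that cell is occupied, and gets an arbitrary label otherwise. In an intact row, any two successive occupied cells together have diameter at most $c_1\theta$. Also, some $\xi_t$ with $R/4\le t\le3R/4$ is occupied. By the claim, $\xi_t$ agrees with $\xi_0$ on $z$ and with $\xi_R$ on $z+e_i$. Both vertices are active in $\xi_t$, so the labeling satisfies this edge. By Lemma~\ref{lem-grid}, at least $\gamma B^{q-1}(R/(16q))^q$ rows are therefore not intact.

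\emph{Counting.} For each $t$, a given cell is the $t$-th cell of at most $q$ rows. Hence
\[
\gamma B^{q-1}\Big(\frac R{16q}\Big)^q\le2qe+\frac{q(R+1)e}{c_1\theta R/2}=O(e/\theta).
\]
It follows that $e\ge c_2(\theta/B)M^q$ for a constant $c_2>0$. Every occupied patch thus has at most $(1-c_2\theta/B)M^q$ occupied children. So $|G|\le(1-c_2\theta/B)^JN^q$, which is $o(N^q)$ by \eqref{eq-par}.
\end{proof}

\subsection{Finding a Sheet}
\label{sec-rigid}
For a finite set $X\subset\R^d$ and $i\in[q]$, let $\Delta_iX=\sum_{a\in X}(\delta_{a+e_i}-\delta_a)$. For the flat sheet $X_0=\Omega\times\{0\}$, all terms cancel except those on two opposite faces. The next lemma says that a set with nearly the same cancellation contains a large Lipschitz graph. Its constants do not depend on $N$.

\begin{lemma}[Rigidity]
\label{lem-rigid}
There are constants $\zeta>0$ and $\Lambda\ge1$, depending only on $q$, with the following property. If a finite set $X\subset\Omega\times\R^2$ satisfies $\wn{\Delta_iX-\Delta_iX_0}\le\zeta N^q$ for all $i\in[q]$, then $X$ has a $\Lambda$-Lipschitz subset of size at least $N^q/2$.
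\end{lemma}
\begin{proof}
\emph{Step 1: a differential equation.} For an $L$-Lipschitz function $\Psi:\R^2\to[-1,1]$, define
\[
\rho_\Psi=\sum_{(x,h)\in X}\Psi(h)\mathbf 1_{x+[0,1)^q}-\Psi(0)\mathbf 1_{[0,N)^q}.
\]
Fix $i$, and write $\Delta_iX-\Delta_iX_0=\sum_e\lambda_e(\delta_{b_e}-\delta_{a_e})$ with $\lambda_e\ge0$ and $\sum_e\lambda_e\nm{b_e-a_e}\le\zeta N^q$. Parametrize the segment from $a_e$ to $b_e$ linearly as $(x_e(t),h_e(t))$ for $t\in[0,1]$. Let $F_i=\{y\in[0,1]^q:y_i=0\}$, with its $(q-1)$-dimensional measure.

For a smooth test function $f$, put $\bar f(x)=\int_{F_i}f(x+y)\,dy$. The integral of $\partial_if$ over $x+[0,1)^q$ is $\bar f(x+e_i)-\bar f(x)$. So $\int\rho_\Psi\,\partial_if$ is the integral of $\bar f(x)\Psi(h)$ against $\Delta_iX-\Delta_iX_0$. The product rule along the segments gives
\[
\int\rho_\Psi\,\partial_if=\sum_e\lambda_e\int_0^1\!\!\int_{F_i}\Big[\Psi(h_e(t))\big\langle\nabla f(x_e(t)+y),x_e'(t)\big\rangle+(\Psi\circ h_e)'(t)\,f(x_e(t)+y)\Big]\,dy\,dt.
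\]
Define the measure $\sigma_i$ on $\R^q$ by
\[
\int f\,d\sigma_i=\sum_e\lambda_e\nm{b_e-a_e}\int_0^1\!\!\int_{F_i}f(x_e(t)+y)\,dy\,dt.
\]
The preceding identity says that
\begin{equation}
\label{eq-pde}
\partial_i\rho_\Psi=\dv E_i+g_i\qquad\text{for measures with}\quad|E_i|\le\sigma_i,\quad|g_i|\le L\sigma_i.
\end{equation}
The measure $\sigma=\sum_i\sigma_i$ has mass at most $q\zeta N^q$, and it does not depend on $\Psi$.

\emph{Step 2: most columns contain one point.} Take $\Psi\equiv1$ and $L=0$. Then $\rho_\Psi$ is integer-valued and vanishes outside $[0,N)^q$. Apply Proposition~\ref{pro-cz} to a ball that contains $[0,N]^q$ and has volume at least $2N^q$. The exceptional set has volume at most $C_0q\zeta N^q$, which is less than $N^q$ for small $\zeta$. Hence $\rho_\Psi=0$ at some non-exceptional point, and $|c|\le1/3$. By integrality, $\rho_\Psi=0$ at every non-exceptional point.

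Let $Y$ be the union of the cubes $x+[0,1)^q$ over all columns $x\in\Omega$ that do not contain exactly one point of $X$. We have shown that $\vol Y\le C_0q\zeta N^q$. Define $h:\R^q\setminus Y\to\R^2$ as the height of the unique point of $X$ in the corresponding column, and as $0$ outside $[0,N)^q$. For every $\Psi$ we then have $\rho_\Psi=\Psi\circ h-\Psi(0)$ outside $Y$.

\emph{Step 3: heights concentrate near good points.} Let $\sigma'$ be $\sigma$ plus Lebesgue measure on $Y$. Call $y\notin Y$ \emph{good} if none of its coordinates is an integer and
\[
(2C_0+1)\,\sigma'(\Ball(y,2r))\le4^{-q}\vol\Ball(y,r)\qquad\text{for all }r>0.
\]
By the Hardy--Littlewood maximal inequality, the points that are not good have volume $O(\zeta)N^q$. We fix $\zeta$ so that this is at most $N^q/2$.

Let $h_1$ be either coordinate of $h$. For a good point $y$ and $r>0$, let $\mathrm{med}(y,r)$ be a median of $h_1$ on $\Ball(y,r)\setminus Y$. Let $\Psi$ be the function $(h_1-\mathrm{med}(y,r))/r$ on $\R^2$, truncated to $[-1,1]$, so that $L=1/r$. By \eqref{eq-pde} and Proposition~\ref{pro-cz}, $\Psi\circ h$ is defined and within $1/3$ of a constant $c$ on all but a $4^{-q}$ fraction of $\Ball(y,r)$. Each of the sets $\{\Psi\circ h\ge0\}$ and $\{\Psi\circ h\le0\}$ fills at least a fraction $(1-4^{-q})/2>4^{-q}$ of the ball. Thus $|c|\le1/3$, and so
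\begin{equation}
\label{eq-conc}
|h_1-\mathrm{med}(y,r)|\le r\quad\text{on all but a }4^{-q}\text{ fraction of }\Ball(y,r).
\end{equation}

\emph{Step 4: chaining.} Suppose that $y,y'$ are good, that $r'\le r$, and that $\Ball(y,r/2)\subseteq\Ball(y',r')$. Since $2\cdot4^{-q}<2^{-q}$, some point of $\Ball(y,r/2)$ satisfies \eqref{eq-conc} for both $\Ball(y,r)$ and $\Ball(y',r')$. Hence
\[
|\mathrm{med}(y,r)-\mathrm{med}(y',r')|\le r+r'.
\]
First apply this repeatedly with $y'=y$ and $r'=r/2$. As $h_1$ is constant near $y$, we get $|\mathrm{med}(y,r)-h_1(y)|\le3r$. Then apply it with $r=r'=2\nm{y-y'}$. We get $|h_1(y)-h_1(y')|\le8r=16\nm{y-y'}$.

Let $G$ consist of the points of $X$ whose unit cube contains a good point. Then $|G|\ge N^q/2$. Points in the cubes of distinct columns $x,x'$ are at distance at most $(1+\sqrt q)\nm{x-x'}$. So $G$ is $\Lambda$-Lipschitz with $\Lambda=16\sqrt2(1+\sqrt q)$.
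\end{proof}

\subsection{Lower Bound for Strictly Fair \texorpdfstring{$k$}{k}-Median}
\label{sec-instance}
Fix $\zeta$ and $\Lambda$ from Lemma~\ref{lem-rigid}. Let $\epsilon\in(0,1/2)$ be a small rational constant, to be chosen in terms of $\zeta$ and $q$, and put $K=\lceil(1-\epsilon)N^q\rceil$. If $|A|<K$, then $F$ is unsatisfiable by Lemma~\ref{lem-bend}, and we output a fixed instance that meets item~2 of Theorem~\ref{the-main}. So assume that $|A|\ge K$.

\textbf{The instance.} Number the groups $0,\dots,q$. Let $u_0,\dots,u_q\in\R^q$ be the vertices of a regular simplex, with $\nm{u_i}=1$, $\langle u_i,u_j\rangle=-1/q$ for $i\ne j$, and $\sum_iu_i=0$. Let $V$ be the invertible linear map with $Ve_i=u_i-u_0$. A \emph{fairlet} is a set of $m$ points at one location, one from each group. Put $W=8mN^q|A|$.
\begin{itemize}
\item For each site $a=(x,h)\in A$, place one fairlet at the \emph{light location} $p_a=(Vx,h)$, and $W$ fairlets at the \emph{heavy location} $p_a+u_0$.
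\item For each $i\in[q]$, consider the $N^{q-1}$ lattice lines that meet $\Omega$ in direction $e_i$. On such a line, let $x^-$ and $x^+$ be the points with $i$-th coordinates $-1$ and $N$. Place a single point of group $i$ at the \emph{source} $(Vx^-,0)$. Place $W$ fairlets at the \emph{sink} $(Vx^++u_0,0)$, and delete one of their points of group $i$. Sinks also count as heavy locations.
\end{itemize}
All groups have the same size. Let $k$ be the number of heavy locations plus $|A|-K$.

For integers $c_0,\dots,c_q$ we have
\[
\Big\Vert\sum_ic_iu_i\Big\Vert^2=\Big(1+\frac1q\Big)\sum_ic_i^2-\frac1q\Big(\sum_ic_i\Big)^2.
\]
Taking $\sum_ic_i=0$ shows that nonzero vectors of $V\Z^q$ have length at least $\sqrt2$. Taking $\sum_ic_i=1$ shows that vectors of $u_0+V\Z^q$ have length at least $1$. By Lemma~\ref{lem-sep}(b), sites in the same column are at distance at least $2$. Hence two light locations, or two heavy locations, are at distance at least $\sqrt2$. A light and a heavy location are at distance at least $1$.

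\begin{lemma}
\label{lem-yes}
If $F$ is satisfiable, some integral solution with centers in $P$ costs at most $(1+o(1))mN^q$.
\end{lemma}
\begin{proof}
Take $H$ from Lemma~\ref{lem-bend}, and let $X$ be the set of sites on its graph. Then $|X|=(1-o(1))N^q\ge K$. Open all heavy locations and the light locations of $A\setminus X$. This uses at most $k$ centers. Points at an open location stay there.

For $a\in X$, send the point of group $0$ at $p_a$ to $p_a+u_0$. These moves cost at most $N^q$ in total. For each line in direction $e_i$, list in order its source, the sites of $X$ in its columns, and its sink. Send the point of group $i$ from each source or light location in this list to the heavy location of the next entry. The heavy location of each site of $X$ gains one point from every group, and each sink gains its missing point. So the solution is strictly fair.

A move that advances $t$ columns has horizontal displacement $u_i+(t-1)Ve_i$, of length at most $t+(t-1)$. The horizontal lengths on a line therefore sum to at most $N+1$ plus the number of its columns in $\Omega$ that miss $X$. Since $H$ vanishes on the boundary, the vertical lengths sum to at most $\sum\nm{H(x+e_i)-H(x)}$, taken over its columns in $\Omega$. By Lemma~\ref{lem-bend}, the total over all $qN^{q-1}$ lines is at most $qN^q+o(N^q)$.
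\end{proof}

\begin{lemma}
\label{lem-no}
If $\epsilon$ is small enough and some fractional solution costs at most $(1+\epsilon)mN^q$, then $A$ has a $\Lambda$-Lipschitz subset of size at least $N^q/2$.
\end{lemma}
\begin{proof}
Let $(S,\phi_S)$ be such a solution. We give two lower bounds on its cost, and then use that both are nearly tight. For a pair $(p,s)$, write $y=s-p$, and write $u=u_i$ if $p\in P^{(i)}$. Let $\sum_\phi$ denote summation over all pairs with weights $\phi_S(p,s)$. The cost is $\sum_\phi\nm y$.

\emph{The bound from $k$.} For $a\in A$, let $r_a=\min\{1,\min_{s\in S}\nm{p_a-s}\}$. Each heavy location holds at least $W$ points, so it has a center within distance $2mN^q/W=1/(4|A|)$. Choose one such center for each heavy location. These centers are distinct, so at most $|A|-K$ other centers remain. If a chosen center is nearest to $p_a$, then $1-r_a^2\le1/(2|A|)$.

For any center $s$ and any $t\ge1$ distinct light locations $p_1,\dots,p_t$, the centroid identity gives
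\[
\sum_{j=1}^t\nm{p_j-s}^2\ge\frac1t\sum_{j<l}\nm{p_j-p_l}^2\ge t-1.
\]
Apply this to the light locations with $r_a<1$ whose nearest center is $s$. They contribute at most $1$ to $\sum_a(1-r_a^2)$. Altogether $\sum_a(1-r_a^2)\le|A|-K+1/2$, and so
\begin{equation}
\label{eq-count}
\sum_{a\in A}r_a^2\ge K-1/2\ge(1-2\epsilon)N^q.
\end{equation}
Let $r(p)=r_a$ if $p$ is in the fairlet at $p_a$, and $r(p)=0$ for all other points. Then $\nm y\ge r(p)$ and $\sum_\phi r(p)=m\sum_ar_a$. Since $r_a\ge r_a^2$, comparing \eqref{eq-count} with the cost gives
\begin{equation}
\label{eq-length}
{\sum}_\phi\big(\nm y-r(p)\big)\le3\epsilon mN^q\qquad\text{and}\qquad\sum_ar_a(1-r_a)\le3\epsilon N^q.
\end{equation}

\emph{The bound from fairness.} Every center receives equal weight from all groups, and $\sum_iu_i=0$. So $\sum_\phi\langle u,s\rangle=0$. For the same reason, complete fairlets contribute nothing to $\sum_\phi\langle u,p\rangle$. Only the sources and the deleted points remain. On a line in direction $e_i$, the vector from source to sink is $NVe_i+u_i$, and its inner product with $u_i$ is $N(1+1/q)+1$. Therefore
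\[
{\sum}_\phi\langle u,y\rangle=qN^{q-1}\big(N(1+1/q)+1\big)\ge mN^q.
\]
Thus $\sum_\phi(\nm y-\langle u,y\rangle)\le\epsilon mN^q$. We have $\big\Vert y-\nm yu\big\Vert^2=2\nm y(\nm y-\langle u,y\rangle)$, so the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq-angle}
{\sum}_\phi\big\Vert y-\nm yu\big\Vert\le\sqrt{2\cdot2mN^q\cdot\epsilon mN^q}=2\sqrt\epsilon\,mN^q.
\end{equation}

\emph{The closed sites.} Let $X=\{a\in A:r_a\ge1/2\}$. Let $\chi(p)=1$ if $p$ is in the fairlet at $p_a$ for some $a\in X$, and $\chi(p)=0$ otherwise. For $p$ in the fairlet at $p_a$, we have $|r(p)-\chi(p)|\le2r_a(1-r_a)$. By \eqref{eq-length} and \eqref{eq-angle},
\[
{\sum}_\phi\nm{s-(p+\chi(p)u)}\le(2\sqrt\epsilon+9\epsilon)mN^q=O(\sqrt\epsilon)N^q.
\]
Put $\mu_i'=\sum_{p\in P^{(i)}}\delta_{p+\chi(p)u_i}$ and $\nu=\sum_s(w(s)/m)\delta_s$. The last bound shows that $\wn{\mu_i'-\nu}=O(\sqrt\epsilon)N^q$ for every $i$. Hence, for $i\in[q]$, the measure
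\[
\mu_i'-\mu_0'=\sum_{a\in X}(\delta_{p_a+u_i}-\delta_{p_a+u_0})-\sum_{\text{lines in direction }e_i}(\delta_{\text{sink}}-\delta_{\text{source}})
\]
has transport norm $O(\sqrt\epsilon)N^q$. Move each of its sources by $u_i$, at a total cost of $N^{q-1}$. Then apply the inverse of the map $(x,h)\mapsto(Vx+u_0,h)$, which is $O(1)$-Lipschitz. The first sum becomes $\Delta_iX$. The sinks and sources go to the points of height zero with $x_i=N$ and $x_i=0$, so the second sum becomes $\Delta_iX_0$. We conclude that
\[
\wn{\Delta_iX-\Delta_iX_0}=O(\sqrt\epsilon+1/N)N^q.
\]
For small $\epsilon$ and large $N$ this is at most $\zeta N^q$, and Lemma~\ref{lem-rigid} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the-main}]
Fix $\epsilon$ as in Lemma~\ref{lem-no}. If $F$ is unsatisfiable, Lemmas~\ref{lem-tear} and~\ref{lem-no} show that every fractional solution costs more than $(1+\epsilon)mN^q$. If $F$ is satisfiable, Lemma~\ref{lem-yes} applies. Replace each location by a point within distance $1/n$ whose coordinates are rational with $O(\log N)$ bits. This changes the two bounds by at most $2$. Both items of the theorem now hold with $\epsilon_d=\epsilon/5$ and $Z=(1+\epsilon_d)mN^q$. The construction takes time $N^{O(1)}$. By \eqref{eq-par} and Lemma~\ref{lem-grid}, $\log N\le|F|^{2/(q-1)}\polylog|F|$, and $q-1=d-3$.
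\end{proof}

\subsection{Extension to \texorpdfstring{$k$}{k}-sparse Wasserstein Barycenter and to Violations}

\begin{theorem}
\label{the-wb}
The conclusions of Corollary~\ref{cor-main} also hold
\begin{enumerate}
\item[(a)] for $k$-sparse WB of $d-1$ distributions on $\R^d$, where $n$ is the input size;
\item[(b)] for strictly fair $k$-median when the output may have violation $n^{1-b}$, for any fixed $b\in(0,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\mu_i$ be the uniform distribution on the multiset $P^{(i)}$. Up to the factor $n/m$, a strictly fair fractional solution is the same as a family of transport plans from the $\mu_i$ to one distribution on at most $k$ points. So the gap of Theorem~\ref{the-main} carries over.

(b) Scale the instance so that $\epsilon_dZ\ge2$ and $\diam P\ge1$. Replace each point by $U=\lceil(mk|P|\diam P)^{1/b}\rceil$ copies, so that $n=U|P|$. The size bound of Theorem~\ref{the-main} still holds. If $F$ is satisfiable, then $OPT\le UZ$.

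Now take any solution with violation $\lambda\le n^{1-b}$. Project its centers to the convex hull of $P$, which does not increase the cost. We have $|w^{(i)}(s)-w(s)/m|\le\lambda$, and for each $i$ these differences sum to zero over $s$. Reassigning weight at most $k\lambda$ in each group therefore makes the solution strictly fair. The extra cost is at most $mk\lambda\diam P\le U$. Averaging over the copies gives a fractional solution of the original instance. So if $F$ is unsatisfiable, the solution we started from costs at least $U((1+2\epsilon_d)Z-1)\ge(1+\frac32\epsilon_d)UZ$. A $(1+\epsilon_d)$-approximation still separates the two cases.
\end{proof}

\section{Fair \texorpdfstring{$k$}{k}-Median without Violation}
\label{sec-upper}
The lower bound needs several dimensions. The next theorem shows that it fails in the plane, and that its exponent is within a constant factor of the truth.

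\begin{theorem}
\label{the-upper}
Fix $d\ge2$ and $m$. For arbitrary $\alpha,\beta$, possibly overlapping groups, and $\epsilon\in(0,1/2)$, a deterministic algorithm finds an integral solution of any feasible fair $k$-median instance, with no violation and with cost at most $(1+\epsilon)OPT$. Up to a polynomial factor, its running time is $\exp\big(O((\epsilon^{-1}\log(n/\epsilon))^{d-1})\big)$. For $d=2$ this is $(n/\epsilon)^{O(1/\epsilon)}$.
\end{theorem}

The algorithm stores the net flow out of each quadtree cell exactly, and the position of that flow only approximately. The first keeps fairness exact, and the second keeps the table small.

\begin{lemma}
\label{lem-net}
Let $Q\subset\R^d$ be a cube of side $r$, and let $0<\zeta<1$. One can list a family $\mathcal N_Q$ of $n^2\,2^{O(\zeta^{1-d})}$ signed measures with the following property. Let $\pi$ be an integer-valued measure on $\partial Q$ of total variation at most $2t$, where $t\in\{0,\dots,n\}$. Then some $\pi'\in\mathcal N_Q$ has the same total mass as $\pi$, and $\wn{\pi-\pi'}=O(\zeta rt)$.
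\end{lemma}
\begin{proof}
For $t=0$ take $\pi'=0$. Otherwise, take a grid of $g=O(\zeta^{1-d})$ portals on $\partial Q$, with a rooted spanning tree whose edges have length at most $\zeta r$. Move the mass to the nearest portals, at cost $O(\zeta rt)$. Then round the total mass of every proper subtree down to a multiple of $t/g$, keeping the overall total fixed. This moves mass at most $t/g$ along each edge, at cost at most $\zeta rt$. In units of $t/g$, the non-root portals now carry integers whose absolute values sum to at most $4g$. There are $2^{O(g)}$ such vectors, and $O(n^2)$ choices for $t$ and the total mass.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the-upper}]
The \emph{type} of a point is the set of groups that contain it. There are at most $2^m$ types. Fairness of a cluster depends only on its vector of type counts, and a union of fair clusters is fair.

\emph{Rounding.} Try all $O(n^2)$ values of the largest diameter $D$ of an optimal cluster. Note that $D\le OPT$. If $D=0$, one cluster per location is optimal. Otherwise, link points at distance at most $D$. Each optimal cluster lies in one component, and we may take its center in its convex hull. We solve each component for every budget $k'\le k$, and combine the answers by a knapsack dynamic program.

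Snapping points and centers to a grid of side $\Theta(\epsilon D/n)$ changes costs by $O(\epsilon)OPT$. After rescaling, they are midpoints of unit lattice cubes, and each component lies in a cube of side $2^L=O(n^2/\epsilon)$. Fix a component, a budget $k'$, and a best solution with centers on this grid. Let its cost be $C^*$. Draw a segment from each point to its center. Take a quadtree with root of side $2^{L+1}$ and unit leaves, shifted by a uniform vector in $\{0,\dots,2^L-1\}^d$.

\emph{The dynamic program.} Let $\mu_T$ be the counting measure of the points of type $T$. For each cell $Q$ and type $T$, we choose $\pi'_{Q,T}\in\mathcal N_Q$, with $\pi'_{Q,T}=0$ at the root. For each leaf with midpoint $v$, we choose a fair vector of counts $\nu_T(v)\in\{0,\dots,n\}$. At most $k'$ of these vectors may be nonzero. We minimize
\begin{equation}
\label{eq-dp}
\sum_T\Big(\sum_{\text{leaves }Q}\wn{(\mu_T(v)-\nu_T(v))\delta_v-\pi'_{Q,T}}+\sum_{\text{other }Q}\Big\Vert\sum_{Q'\text{ child of }Q}\pi'_{Q',T}-\pi'_{Q,T}\Big\Vert_{\mathcal W}\Big),
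\end{equation}
where a measure of nonzero total mass has infinite norm. This is done bottom-up. The state of a cell consists of its measures and the number of centers inside it. Each norm is a transportation problem, which we solve to inverse-polynomial precision.

For each $T$, the measures inside the norms add up to $\mu_T-\nu_T$. So \eqref{eq-dp} is at least $\sum_T\wn{\mu_T-\nu_T}$. Integral minimum-cost flows then give an exactly fair assignment of no larger cost.

\emph{The value of the program.} Consider the segments of type $T$ that meet the interior of $Q$. Let $\pi_{Q,T}$ place mass $+1$ where such a segment leaves $Q$, and mass $-1$ where it enters $Q$. The measures of the children of a cell sum to that of the cell, and the measure of the root is zero. With $\pi$ in place of $\pi'$, the term of a leaf in \eqref{eq-dp} is at most the length of the segments of type $T$ inside it. So the value is at most $C^*$.

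Let $t_Q$ count the segments that meet the interior of $Q$ and are not contained in it. A segment of length $l$ crosses $O(l/r)$ hyperplanes of the shifted grid of side $r$ in expectation. Hence $\sum_Qr_Qt_Q$ has expectation $O(L)C^*$, where $r_Q$ is the side of $Q$. We try all shifts. For the best one, replacing each $\pi_{Q,T}$ according to Lemma~\ref{lem-net} increases \eqref{eq-dp} by $O(\zeta L)C^*$. Set $\zeta=\epsilon/L$, and rescale $\epsilon$ by a constant.

There are $(n/\epsilon)^{O(1)}$ shifts and cells. Each cell has $2^d$ children and $n^{O(1)}2^{O((L/\epsilon)^{d-1})}$ states. Since $L=O(\log(n/\epsilon))$, the time bound follows.
\end{proof}

\section{Conclusion}
A constant number of fairness groups is enough to destroy the PTAS for Euclidean $k$-median in fixed dimension, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, although a QPTAS survives. Sparse $1$-Wasserstein barycenters have no PTAS either. Several questions remain open. Is there a PTAS for $d\in\{3,4,5\}$, or for two, three or four groups? Where between $(d-3)/2$ and $d-1$ does the best exponent of $\log n$ lie? Finally, our constant $\epsilon_d$ is very small, so the best polynomial-time ratio for fixed $d$ and $m$ is still undetermined.

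\appendix
\section{The Grid System}
\label{app-grid}
We prove Lemma~\ref{lem-grid} from two known results.

The first is the PCP theorem of quasi-linear size, in its bounded-degree form \citep{bs08,dinur07}. In polynomial time, $F$ can be turned into a system of binary constraints on $t\le|F|\polylog|F|$ variables. The alphabet $\Sigma_0$ is fixed, and the constraint graph is simple with degree at most a constant $D$. If $F$ is satisfiable, so is the system. Otherwise every assignment violates at least $\gamma_0t$ constraints, for a constant $\gamma_0>0$. By taking disjoint copies we may assume $t\ge|F|$.

The second is routing by matchings \citep{acg94}. Put one token on each vertex of the grid $[b]^{q-1}$. Any permutation of the tokens can be realized in $O(b)$ rounds, each of which swaps tokens along a matching. The rounds can be computed in polynomial time.

\begin{proof}[Proof of Lemma~\ref{lem-grid}]
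Let $b=\lceil t^{1/(q-1)}\rceil$. Use the variables as tokens, together with dummy tokens. Split the constraints into $O(D)$ matchings. For each matching in turn, route the tokens so that its pairs are consecutive on a Hamiltonian path of the grid. Then add a \emph{checking round} with no swaps. Add idle rounds if necessary, so that the total number $B$ of rounds satisfies $b\le B=O(b)$.

A vertex $(y,j)\in[b]^{q-1}\times[B]$ has a label $(\mathrm{old},\mathrm{new})\in\Sigma_0^2$. It stands for the values of the tokens at $y$ before and after round $j$. We impose the following constraints.
\begin{itemize}
\item The new value of $(y,j)$ equals the old value of $(y,j+1)$.
\item If round $j$ swaps $y$ and $y'$, the new value of each equals the old value of the other.
\item If round $j$ does not move the token at $y$, the two values of $(y,j)$ agree. This condition is attached to any one incident edge.
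\item In a checking round, the edge between two paired tokens carries their original constraint.
\end{itemize}
All other edges of $[B]^q$ are unconstrained. We identify $\Sigma_0^2$ with $\Sigma=\{1,\dots,|\Sigma_0|^2\}$.

A satisfying assignment gives a labeling that satisfies all edges. Conversely, suppose a labeling violates $v$ edges. Each endpoint of such an edge refers to at most two tokens, and we mark these. At most $4v$ tokens are marked. An unmarked token keeps its initial value in all rounds, so all constraints between unmarked tokens hold for the initial values. These values therefore violate at most $4Dv$ constraints. If $F$ is unsatisfiable, then $v\ge\gamma_0t/(4D)\ge\gamma B^{q-1}$ for a constant $\gamma>0$.
\end{proof}

\section{Omitted Proof}
\label{app-cz}
Let $\Gamma(x)=c_q\nm x^{2-q}$ be the fundamental solution of the Laplacian, so that $\sum_i\partial_i^2\Gamma=\delta_0$. We use the Calder\'on--Zygmund weak-type inequality \citep[Chapters II and III]{stein70}: for every smooth compactly supported function $f$ and every $\lambda>0$,
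\begin{equation}
\label{eq-cz}
\vol\{|\partial_i\partial_l(\Gamma*f)|>\lambda\}\le C_q\nm f_{L^1}/\lambda.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pro-cz}]
By translation and scaling, assume that $y=0$ and $r=1$. Put $\mathcal E=\sum_i(|E_i|+|g_i|)(\Ball(0,2))$. Let $\Gamma_0$ be $\Gamma$ times a fixed smooth cutoff that is supported in $\Ball(0,1/2)$ and equals $1$ near the origin. Then $\varphi=\delta_0-\sum_i\partial_i^2\Gamma_0$ is smooth and supported in $\Ball(0,1/2)$. We take $c=(\rho*\varphi)(0)$.

Suppose first that $\rho$, $E_i$ and $g_i$ are smooth. Writing $E_{il}$ for the coordinates of $E_i$, we have
\[
\rho=\rho*\varphi+\sum_i\partial_i\Gamma_0*\partial_i\rho=\rho*\varphi+\sum_{i,l}\partial_i\partial_l(\Gamma_0*E_{il})+\sum_i\partial_i\Gamma_0*g_i.
\]
We estimate the three terms on $\Ball(0,1)$. The derivative $\partial_i(\rho*\varphi)=\sum_lE_{il}*\partial_l\varphi+g_i*\varphi$ is $O(\mathcal E)$ there, so the first term is $c+O(\mathcal E)$. The other two terms depend only on the values of $E_i$ and $g_i$ in $\Ball(0,3/2)$. In them we may therefore cut off $E_i$ and $g_i$ smoothly, so that they vanish outside $\Ball(0,7/4)$. Since $\partial_i\Gamma_0$ is integrable, the third term has $L^1$ norm $O(\mathcal E)$. Since $\Gamma_0-\Gamma$ is smooth with bounded second derivatives, the second term is $\sum_{i,l}\partial_i\partial_l(\Gamma*E_{il})+O(\mathcal E)$.

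So on $\Ball(0,1)$, the function $\rho-c$ equals $\sum_{i,l}\partial_i\partial_l(\Gamma*E_{il})$ plus a function of $L^1$ norm $O(\mathcal E)$. By \eqref{eq-cz} and Markov's inequality, the set where $|\rho-c|>1/3$ has volume $O(\mathcal E)$ in $\Ball(0,1)$. This argument used only the masses of $E_i$ and $g_i$ in $\Ball(0,7/4)$.

In general, convolve $\rho$, $E_i$ and $g_i$ with a mollifier of radius less than $1/4$. The resulting masses in $\Ball(0,7/4)$ sum to at most $\mathcal E$. As the radius tends to zero, the constants converge to $c$, and a subsequence of the functions converges to $\rho$ almost everywhere. Fatou's lemma gives the same bound for $\rho$.
\end{proof}

\end{document}
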